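# Optimal ranking of ultra high dimensional features with arbitrary tails

Claude

*Autonomous unpublished manuscript*

**Abstract:** Heavy tailed features are often passed through a bounded transformation, or replaced by ranks, before they are screened by correlation. This controls the noise, but it can also remove most of the signal. We determine the best possible performance in sparse additive transformation models with independent active features, under no conditions on moments, tails or minimum signal strength. With $n$ observations, $p$ features and $s$ active features, a ranking based on sliced normal scores loses at most $\{2+o(1)\}\,s\log p/n$ of the explained variance. No procedure does better, even in the Gaussian linear model. In contrast, every fixed bounded transformation, and the coefficients of Kendall and Spearman, can lose an amount of order $s(\log p/n)^{1/2}$. We also find the exact exponent of the largest dimension in which marginal ranking can identify identically distributed effects, and again the Gaussian model is least favourable. The results rest on a sharp inequality between the joint importance of a feature and its marginal signal, which strengthens the monotonicity of entropy in the central limit theorem.

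**Keywords:** Efron–Stein inequality; heavy tail; minimax risk; normal scores; sure screening; transformation model.

**Short title.** Optimal feature ranking.

## 1 Introduction

When a study records millions of variables on each subject, the analysis usually starts by scoring them one at a time and discarding all but the best. Heavy tails threaten this step, because among so many irrelevant variables some will have outliers in just the wrong places. Delaigle and Hall (2012) showed that a bounded transformation of the data removes this threat and allows the dimension to grow exponentially with sample size.

A transformation must also preserve the signal. For linear models with independent features, Delaigle and Hall proved that the transformed correlation of an active feature is nonzero. Its size is a different matter. Under heavy tails a feature may act on the response mainly through its extreme values, which are the values that the transformation suppresses. This leaves two questions. How much do heavy tails really cost, and which transformation pays no more than that?

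We show that, to first order and in the minimax sense, they cost nothing. One rank statistic, with no tuning parameter, attains the optimal Gaussian performance, including the constant, simultaneously for all feature distributions, error distributions, monotone effects and increasing link functions. The conclusion is in the spirit of the theorem of Chernoff and Savage (1958) on the normal scores test, but here the features need not have variances and the sums involved need not be approximately normal. The usual robust correlations fall well short. With $s$ Cauchy features they need nearly $s^2\log p$ observations, where about $2s\log p$ suffice.

Section 2 describes the method. The main results are in section 3, and section 4 interprets them for linear models. Proofs are in section 5.

## 2 Transformation methods

### 2.1 Feature ranking based on transformed correlation

The data $(X_i,Y_i)$, $1\le i\le n$, with $X_i=(X_{i1},\ldots,X_{ip})$, are independent copies of a pair $(X,Y)$. In statements about the population, $X_j$ denotes the $j$th component of $X$. Throughout, $Y$ has a continuous distribution.

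Fan and Lv (2008) rank features by absolute sample correlation with the response. For Gaussian designs, sample sizes of order $s\log p$ for this method were obtained by Fletcher *et al.* (2009) and Genovese *et al.* (2012). Neykov *et al.* (2015) established the same order for single index models, again with Gaussian design.

Delaigle and Hall (2012) rank instead by $|\widehat\omega_j|$, where

$$\widehat\omega_j \text{ is the sample correlation of the pairs } (\Psi(X_{ij}),\Psi(Y_i)) \tag{2.1}$$

and $\Psi$ is bounded, nondecreasing and nonconstant. (We take $\widehat\omega_j=0$ if a sample variance vanishes.) Other proposals use Kendall's coefficient (Li *et al.*, 2012), Kolmogorov distances (Mai and Zou, 2015), codifference (Rezapour and Maroufy, 2026), or a bivariate Wasserstein distance after a probit transformation (Cheng *et al.*, 2026). Their general screening theorems assume a lower bound on a marginal measure of association. In additive models with independent features and identity link, the marginal regressions equal the component functions, up to constants. This fact is used by Klusowski and Tian (2020), following work of Fan *et al.* (2011), but that theory requires light tails. We shall derive the marginal signal from the model, with neither a known link nor a tail condition.

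### 2.2 Model and loss

We assume that

$$Y=G(S),\qquad S=\sum_{j\in A}f_j(X_j)+\epsilon, \tag{2.2}$$

where

> $G$ is strictly increasing, each $f_j:\mathbb R\to\mathbb R$ is monotone, the variables $X_j$ for $j\in A$ are independent, and $\epsilon$ is independent of $X$. (2.3)

The active set $A$, the functions and the distributions are unknown and may change with $n$. Features may be discrete and $\epsilon$ may vanish. Inactive features may depend on one another and on the active ones. Some restriction on dependence among the active features is unavoidable for marginal ranking, since even with Gaussian data an active feature can otherwise be independent of $Y$.

By the *Gaussian linear model* we mean the case where $X$ is $\mathrm N(0,I_p)$, $\epsilon$ is centred normal, the $f_j$ are linear and $G$ is the identity.

Since $Y$ need not have moments, we measure explained variance on the scale of its normal score $W=\Phi^{-1}\{F_Y(Y)\}$. Here $F_Y$ and $\Phi$ are the distribution functions of $Y$ and of the standard normal law. The loss from retaining only the features in a set $B$ is

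$$\mathcal L(B)=E\{E(W\mid X)-E(W\mid X_j,\ j\in B)\}^2 . \tag{2.4}$$

Put $R^2=\mathcal L(\emptyset)=\operatorname{var}E(W\mid X)$. In the Gaussian linear model $R^2$ is the coefficient of determination, and $\mathcal L(B)$ is the amount by which it falls when the other features are dropped.

### 2.3 Feature ranking based on sliced normal scores

Let $a_{m1}<\cdots<a_{mm}$ be the expected order statistics of $m$ independent standard normal variables. Put $\widehat W_i=a_{nk}$ if $Y_i$ has rank $k$ in the whole sample.

For feature $j$, sort the observations by $X_{ij}$, breaking ties at random, and cut them into consecutive slices of sizes $n_1,\ldots,n_H$. Put $\widehat Z_{ij}=a_{n_lk}$ if observation $i$ lies in slice $l$ and $Y_i$ has rank $k$ within that slice. We rank the features in decreasing order of $\widehat\Delta_j\geq0$, where

$$\widehat\Delta_j^2=\frac1n\sum_{i=1}^n(\widehat W_i-\widehat Z_{ij})^2 . \tag{2.5}$$

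Once the scores are tabulated, this takes $O(n\log n)$ operations per feature.

The slices shrink geometrically towards both ends, so that extreme feature values can show their effect. Let $\eta=(\log n)^{-1/2}$ and $w_l=(1+\eta)^{\min(l-1,H-l)}$, with $H$ the largest integer for which $\sum_{l\le H}w_l\le\eta n$. End slice $l$ at position $\lfloor n\sum_{k\le l}w_k/\sum_{k\le H}w_k\rfloor$. Increasing $H$ by one at most triples $\sum w_l$, so before rounding the end slices have size between $1/\eta$ and $3/\eta$. Hence

$$H=O\{(\log n)^{3/2}\},\qquad n_1+n_H=O\{(\log n)^{1/2}\},\qquad \max_l|n_{l+1}/n_l-1|\to0 . \tag{2.6}$$

To describe the quantity that (2.5) estimates, define the *uniform score* of a variable $V$ to be $F_V(V-)+\zeta\{F_V(V)-F_V(V-)\}$, where $\zeta$ is uniform on $(0,1)$ and independent of everything else. This score is uniformly distributed, and the quantile function $F_V^{-1}$ maps it back to $V$.

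Let $U_j$ be the uniform score of $X_j$. Sorting by $U_j$ is the same as sorting by $X_j$ with random tie breaking. Using conditional quantiles, and enlarging the probability space if necessary, we can write

$$W=T_j(U_j,Z_j), \tag{2.7}$$

where $Z_j$ is standard normal and independent of $U_j$, and $T_j(u,z)\in[-\infty,\infty]$ is nondecreasing in $z$. This determines the joint law of $(W,Z_j)$. Call feature $j$ *monotone* if $T_j$ can be chosen nondecreasing in $u$ for all $z$, or nonincreasing in $u$ for all $z$. Define

$$c_j=E(WZ_j),\qquad r_j^2=1-c_j^2,\qquad \Delta_j^2=E(W-Z_j)^2=2(1-c_j)\ \ge\ r_j^2 . \tag{2.8}$$

These quantities depend only on the law of $(X_j,Y)$. If that law is bivariate normal, $r_j^2$ is the squared correlation.

**Remark 1.** The quantity $\Delta_j^2$ is the mean squared Wasserstein distance between the conditional and unconditional laws of $W$. Measures of association of this kind were studied by Wiesel (2022), and slicing is familiar from Li (1991). What is new here is the link between this measure and the loss (2.4), and the optimality that follows from it.

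## 3 Theoretical properties

We show first that the transformation preserves the signal, and then that its noise is no greater than that of a Gaussian sample correlation. Together these facts give the optimality results of section 3.3. Section 3.4 shows that the standard robust correlations are not optimal.

### 3.1 Preservation of the signal

**Theorem 3.1.** *Under* (2.2) *and* (2.3) *every active feature is monotone, and for every set $B$,*

$$\mathcal L(B)\le\sum_{j\in A\setminus B}r_j^2 . \tag{3.1}$$

*In particular, $\sum_{j\in A}r_j^2\ge R^2$. Equality holds in the Gaussian linear model.*

The direction of (3.1) is the important point. For independent features, Bessel's inequality shows that squared correlations with $W$ sum to *at most* $R^2$, however the features are transformed. The $r_j^2$ sum to *at least* $R^2$.

**Remark 2.** Suppose the mutual information $I_j$ of $X_j$ and $Y$ is finite. A change of variable gives $I_j=-E\log\partial_zT_j(U_j,Z_j)$. Gaussian integration by parts and Jensen's inequality then give $c_j\ge E\,\partial_zT_j(U_j,Z_j)\ge e^{-I_j}$. This is essentially the calculation of Talagrand (1996); see also Rioul (2017). Hence (3.1) implies $\sum_{j\in A}(1-e^{-2I_j})\ge R^2$. When $\epsilon=0$, this is the inequality by which Artstein *et al.* (2004) express the monotonicity of entropy. Variance inequalities of Efron–Stein type also underlie their proof and that of Madiman and Barron (2007). We do not use this remark below.

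### 3.2 Performance of the ranking

From now on we assume that

$$(\log n)^2=o(\log p),\qquad \log p=O(n), \tag{3.2}$$

which covers $\log p\asymp n^b$ for every $b\in(0,1]$. Define $t_n>0$ by

$$t_n^2=2(1-p^{-1/n}).$$

Then $t_n^2\le2\log p/n$ and $nt_n^2\asymp\log p$. The next result does not require model (2.2), and it permits any dependence among features.

**Theorem 3.2.** *Assume* (3.2) *and fix $\delta,k>0$. Let $\mathcal J_1$ be the set of $j$ for which $X_j$ is independent of $Y$. Let $\mathcal J_2$ be any set of at most $n$ monotone features with $\Delta_j\ge(1+2\delta)t_n$. Then, uniformly in the distribution of $(X,Y)$, with probability $1-O(n^{-k})$,*

$$\max_{j\in\mathcal J_1}\widehat\Delta_j\le(1+\delta)t_n<\min_{j\in\mathcal J_2}\widehat\Delta_j .$$

### 3.3 Optimality of the ranking

Let $2\le s\le d\le n$, where $d$ is the number of features to be retained. Write $\mathcal P$ for the class of all distributions satisfying (2.2) and (2.3) for which $|A|\le s$ and at most $d$ features fail to be independent of $Y$. Write $\mathcal P_0$ for the Gaussian linear models in $\mathcal P$. Let $\widehat B$ consist of the $d$ features with largest $\widehat\Delta_j$. Our main result is the following.

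**Theorem 3.3.** *Under* (3.2),

$$\sup_{\mathcal P}E\,\mathcal L(\widehat B)\le\{2+o(1)\}\,\frac{s\log p}{n}. \tag{3.3}$$

*If also $s\log p=o(n)$, then*

$$\inf_{\widetilde B}\,\sup_{\mathcal P_0}E\,\mathcal L(\widetilde B)\ge\{2-o(1)\}\,\frac{s\log p}{n}, \tag{3.4}$$

*where the infimum is over all procedures, marginal or not, that retain at most $d$ features.*

Thus the minimax risks over $\mathcal P$ and over $\mathcal P_0$ are asymptotically equal. The constant 2 is familiar from sparse Gaussian estimation; see for example Su and Candès (2016). The theorem shows that, for screening, it survives arbitrary tails, unknown monotone effects and an unknown link.

We turn next to identifying $A$ exactly. A *marginal method* gives feature $j$ a score $\Gamma(X_{1j},\ldots,X_{nj};Y_1,\ldots,Y_n)$, using the same function $\Gamma$ for every $j$, and breaks ties at random. For $R_0\in(0,1]$, possibly depending on $n$, put

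$$\mathcal C=-\tfrac12\log(1-R_0^2/s).$$

**Theorem 3.4.** *Assume* (3.2) *and fix $\delta\in(0,1)$.*

(i) *Suppose that* (2.2) *and* (2.3) *hold with $|A|=s$ and $R^2\ge R_0^2$, that the variables $f_j(X_j)$, $j\in A$, are identically distributed, and that each inactive feature is independent of $Y$. If $\log p\le(1-\delta)n\mathcal C$, then with probability tending to 1, uniformly over such models,* (2.5) *puts the active features in the first $s$ places.*

(ii) *If $\log p\ge(1+\delta)n\mathcal C$, then in the Gaussian linear model with $s$ equal coefficients and $R^2=R_0^2$, the probability that a given active feature is among the first $d$ tends to 0 for every marginal method.*

On a logarithmic scale, the largest dimension that marginal ranking can handle for all these models is therefore $(1-R_0^2/s)^{-n/2}$. For large $s$ the critical sample size is $2s\log p/R_0^2$.

**Remark 3.** The effects need not be monotone. Suppose each $f_j$ is monotone on each of a bounded number of intervals covering the line, and $(\log n)^3=o(\log p)$. Replace (2.5) by its maximum over all divisions into at most $(\log n)^2$ consecutive slices, which can be computed by dynamic programming. Then (3.1) and Theorems 3.3 and 3.4 remain true. See the end of section 5.2.

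### 3.4 Failure of feature ranking based on bounded transformations

**Theorem 3.5.** *Assume* (3.2) *and $\log p=o(n)$. Let $\widetilde B$ consist of the $d$ features ranked highest by the absolute value of* (2.1) *for a fixed $\Psi$, or of Kendall's coefficient, or of Spearman's coefficient.*

(i) *There is $c>0$ such that, for large $n$,*

$$\sup_{\mathcal P}E\,\mathcal L(\widetilde B)\ge c\min\{1,\ s(\log p/n)^{1/2}\}.$$

*This holds already for linear models with independent, identically distributed features and normal errors.*

(ii) *Let the features be independent standard Cauchy variables and $Y=s^{-1}\sum_{j\le s}X_j$. If $n=o\{s^2\log p/(\log s)^2\}$, then $E|\widetilde B\cap A|=o(s)$.*

For example, take $s\asymp n^{1/2}$ and $\log p\asymp n^{1/3}$ in (ii). The three robust correlations miss almost all the active features, even when $n$ features are retained. By Theorem 3.4, the statistic (2.5) puts all of them first.

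## 4 Illustration for linear models

Theorem 3.3 covers arbitrary coefficients, but to say which individual features are found it helps to bound $r_j$ in terms of the model. Let primes denote independent copies, put $\xi_j=f_j(X_j)$, and let $\sigma>0$ satisfy $P(|S-S'|\le\sigma)=\frac12$.

**Proposition 4.1.** *Under* (2.2) *and* (2.3)*, for an absolute constant $c_0>0$ and all $j\in A$,*

$$r_j^2\ge c_0\,E\min\{1,(\xi_j-\xi_j')^2/\sigma^2\}.$$

For instance, a variant of frequency $\alpha\le\frac12$ and effect $b$ has $r_j^2\ge c_0\,\alpha\min(1,b^2/\sigma^2)$.

**Corollary 4.2.** *Let $Y=G(\sum_{j\in A}\beta_jX_j+\beta_0X_0)$, where $G$ is strictly increasing, $X_0$ is an unobserved error independent of $X$, and $X_0$ and the active features are independent with any common continuous distribution. Suppose each inactive feature is independent of $Y$, and* (3.2) *holds. There is an absolute constant $C$ such that, if*

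$$n\ge C\,\frac{\beta_0^2+\sum_{j\in A}\beta_j^2}{\min_{j\in A}\beta_j^2}\,\log p,$$

*then* (2.5) *ranks all the active features first with probability tending to 1.*

Up to the value of $C$, this is the requirement for correlation ranking with Gaussian data. We have not determined the best $C$ when the coefficients are unequal.

## 5 Technical arguments

### 5.1 Proof of Theorem 3.1

Put $h=\Phi^{-1}\circ F_S$. Since $G$ is strictly increasing, $W=h(S)$. For $j\in A$ let $V_j=S-f_j(X_j)$, and let $Z_j$ be $\Phi^{-1}$ of the uniform score of $V_j$. Then $Z_j$ is standard normal and independent of $U_j$, and (2.7) holds with

$$T_j(u,z)=h\big[f_j\{F_{X_j}^{-1}(u)\}+F_{V_j}^{-1}\{\Phi(z)\}\big]. \tag{5.1}$$

So feature $j$ is monotone. Moreover $Z_j$, which (2.7) defines from the marginal law of $(X_j,Y)$, has now been expressed as a function of the *other* active features, the error and an auxiliary uniform variable. In particular $E(Z_j\mid X_A)$ depends only on $X_{A\setminus\{j\}}$, where $X_A=(X_j)_{j\in A}$.

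Let $\mu=E(W\mid X)=E(W\mid X_A)$. Conditional expectation minimises mean squared error, so by Jensen's inequality,

$$E\operatorname{var}(\mu\mid X_{A\setminus\{j\}})\le E\{\mu-c_jE(Z_j\mid X_A)\}^2\le E(W-c_jZ_j)^2=r_j^2 .$$

The Efron–Stein inequality (Efron and Stein, 1981; Steele, 1986) bounds the variance of a function of independent variables by the sum of its expected conditional variances given all but one of them. Applying it conditionally on $X_{A\cap B}$, we obtain

$$\mathcal L(B)\le E\operatorname{var}(\mu\mid X_{A\cap B})\le\sum_{j\in A\setminus B}E\operatorname{var}(\mu\mid X_{A\setminus\{j\}})\le\sum_{j\in A\setminus B}r_j^2 .$$

This argument does not use monotonicity of the $f_j$. In the Gaussian linear model both sides of (3.1) equal $\sum_{j\notin B}\operatorname{corr}(X_j,Y)^2$. ∎

### 5.2 Proof of Theorem 3.2

*Step 1: geometry of the scores.* Give $\mathbb R^n$ the norm $\|x\|=(n^{-1}\sum x_i^2)^{1/2}$. Fix $j$ and condition on $U_{1j},\ldots,U_{nj}$, which determine the slices. Let $\mathcal K_j$ be the set of vectors whose restriction to slice $l$ is a permutation of $(a_{n_l1},\ldots,a_{n_ln_l})$, for each $l$. Let $g_j(x)$ be the distance from $x$ to $\mathcal K_j$, and define $g_0$ likewise using a single slice of size $n$. These functions are 1-Lipschitz. By the rearrangement inequality, the nearest point of $\mathcal K_j$ to $x$ is the one ordered like $x$ within each slice.

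The expected squared quadratic Wasserstein distance between $\mathrm N(0,1)$ and the empirical law of $m\ge3$ draws from it is at most $Cm^{-1}\log\log m$ (Bobkov and Ledoux, 2019, Corollary 6.14). By the quantile formula for that distance, the expectation is at least $m^{-1}$ times the sum of the variances of the order statistics. So for a standard normal $n$-vector $N$, (2.6) and (3.2) give

$$Eg_j(N)^2+Eg_0(N)^2=O(n^{-1}H\log\log n)=o(t_n^2). \tag{5.2}$$

*Step 2: features in $\mathcal J_1$.* Put $\mathbf W=(W_1,\ldots,W_n)$ and $\Theta=\mathbf W/\|\mathbf W\|$. The vector $\Theta$ is ordered like the $Y_i$, so

$$\widehat\Delta_j\le g_0(\Theta)+g_j(\Theta).$$

For $j\in\mathcal J_1$, $\Theta$ is uniform on the unit sphere and independent of the slices. Since $E(\|\mathbf W\|-1)^2\le2/n$, (5.2) shows that the medians of $g_0(\Theta)$ and $g_j(\Theta)$ are $o(t_n)$. They are therefore at most $\delta t_n/6$ for large $n$.

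By Lévy's isoperimetric theorem (Ledoux and Talagrand, 1991, chapter 1), the points at angle more than $\theta\le\pi/2$ from a set of probability at least $\frac12$ have probability no greater than that of a cap of angular radius $\pi/2-\theta$. The cap has probability

$$\frac{\int_0^{\cos\theta}y^{n-2}(1-y^2)^{-1/2}\,dy}{2\int_0^1y^{n-2}(1-y^2)^{-1/2}\,dy}\le(\cos\theta)^{n-1},$$

as one sees by substituting $y=v\cos\theta$ in the numerator. A chord of length $x$ subtends an angle with cosine $1-x^2/2$. Hence any 1-Lipschitz $g$ satisfies

$$P\{g(\Theta)>\operatorname{med}g(\Theta)+x\}\le(1-x^2/2)_+^{n-1}. \tag{5.3}$$

Apply (5.3) to $g_j$ with $x=(1+\delta/2)t_n$. Bernoulli's inequality gives

$$1-x^2/2=1-(1+\delta/2)^2(1-p^{-1/n})\le p^{-(1+\delta/2)^2/n}.$$

Apply it also to $g_0$ with $x=\delta t_n/6$. A union bound yields, for some $c>0$,

$$P\Big\{\max_{\mathcal J_1}\widehat\Delta_j>(1+\delta)t_n\Big\}\le p^{1-(1+\delta/2)^2(n-1)/n}+e^{-(n-1)\delta^2t_n^2/72}=O(p^{-c}). \tag{5.4}$$

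By (3.2) this is $O(n^{-k})$.

*Step 3: features in $\mathcal J_2$.* Fix $j\in\mathcal J_2$ and drop it from the notation. Suppose $T$ is nondecreasing in $u$; the other case follows on reversing the order of the slices. Given the $U_i$, the vector $\mathbf Z=(Z_1,\ldots,Z_n)$ is standard normal. Let $\mathbf Z^*$ be obtained by permuting $\mathbf Z$ within slices so that it is ordered like $\mathbf W$ there. The distance from $\mathbf Z^*$ to $(\widehat Z_i)$ is $g(\mathbf Z)$, so

$$\widehat\Delta\ge\|\mathbf W-\mathbf Z^*\|-g(\mathbf Z)-g_0(\mathbf W). \tag{5.5}$$

Fix $\kappa>0$ with $(1-4\kappa)(1+2\delta)>1+\delta$. Gaussian concentration gives $P\{g(N)>Eg(N)+x\}\le e^{-nx^2/2}$, and likewise for $g_0$. With (5.2), it shows that the last two terms in (5.5) are each at most $\kappa t_n$, except with probability $O(p^{-c})$.

For the first term put $D(u,z)=T(u,z)-z$ and $M=16\log n$. Define

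$$\psi_\pm(x)=\min\{(x_\pm)^2,M\},\qquad e_\pm(u)=E\,\psi_\pm\{D(u,Z)\},\qquad e=e_++e_-,$$

where $x_\pm$ are the positive and negative parts of $x$. Then $e_+$ is nondecreasing, $e_-$ is nonincreasing, and $0\le e\le M$. Both $W$ and $Z$ are standard normal, so $E(W-Z)^4\le48$ and $P\{(W-Z)^2>M\}\le2n^{-2}$. By the Cauchy–Schwarz inequality,

$$E\,e(U)\ge\Delta^2-10/n. \tag{5.6}$$

Let $\mathcal I_l$ be slice $l$, and let $u_l^-$ and $u_l^+$ be the least and greatest $U_i$ in it. For $i\in\mathcal I_l$ we have $T(u_l^-,Z_i)\le W_i\le T(u_l^+,Z_i)$. Coordinatewise inequalities pass to order statistics, and $T$ is nondecreasing in $z$. Therefore

$$D(u_l^-,Z_i^*)\le W_i-Z_i^*\le D(u_l^+,Z_i^*),\qquad i\in\mathcal I_l .$$

Since $\mathbf Z^*$ is a permutation of $\mathbf Z$ within slices, it follows that

$$n\|\mathbf W-\mathbf Z^*\|^2\ge Q\equiv\sum_l\sum_{i\in\mathcal I_l}\big[\psi_+\{D(u_l^-,Z_i)\}+\psi_-\{D(u_l^+,Z_i)\}\big].$$

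Given the $U_i$, the summands of $Q$ are independent. They lie in $[0,M]$, because at most one of the two terms in each is nonzero.

Now $e_+(u_l^-)\ge e_+(U_i)$ for $i\in\mathcal I_{l-1}$, and $e_-(u_l^+)\ge e_-(U_i)$ for $i\in\mathcal I_{l+1}$. Neighbouring slices have asymptotically equal sizes, by (2.6). Hence

$$E(Q\mid U_1,\ldots,U_n)\ge\{1-o(1)\}\sum_{i=1}^ne(U_i)-(n_1+n_H)M, \tag{5.7}$$

and $(n_1+n_H)M=o(nt_n^2)$.

Chernoff's bound states that a sum of independent $[0,M]$-valued variables with mean $m$ falls below $(1-\kappa)m$ with probability at most $\exp\{-\kappa^2m/(2M)\}$. Apply it first to $\sum e(U_i)$ and then, conditionally, to $Q$. By (5.6) and (5.7),

$$Q\ge\{1-o(1)\}(1-\kappa)^2n\Delta^2,$$

except with probability at most $2\exp(-c\log p/\log n)$. By (3.2) this probability is $O(n^{-k-1})$. Thus (5.5) gives $\widehat\Delta\ge(1-4\kappa)\Delta>(1+\delta)t_n$ for large $n$, with probability $1-O(n^{-k-1})$. A union bound over $\mathcal J_2$ completes the proof. ∎

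*The setting of Remark 3.* Property (5.2) holds uniformly over divisions with $H\le(\log n)^2$. There are at most $n^{(\log n)^2}=p^{o(1)}$ such divisions, so (5.4) survives a further union bound.

For an active feature, (5.1) is monotone in $u$ on each of a bounded number of intervals. Given the $U_i$, split the sample into the corresponding blocks. Slice each block by the rule in section 2.3, with the same $\eta$ and with the block size in place of $n$, leaving whole any block of fewer than $1/\eta$ points. This uses $O\{(\log n)^{3/2}\}$ slices, so it is one of the divisions in the maximum. The bounds leading to (5.7) apply within each block, with the signs on $u_l^\pm$ exchanged in decreasing blocks. The end slices still cost $O(M/\eta)$ in total, so Step 3 goes through. Hence Theorem 3.2 holds for such features, and the proofs in section 5.3 apply unchanged.

### 5.3 Proofs of Theorems 3.3 and 3.4

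*Proof of* (3.3). Apply Theorem 3.2 with $k=2$ and $\mathcal J_2=\{j\in A:\Delta_j\ge(1+2\delta)t_n\}$. At most $d$ features lie outside $\mathcal J_1$, so $\mathcal J_2\subseteq\widehat B$ with probability $1-O(n^{-2})$. On that event, (2.8) and (3.1) give $\mathcal L(\widehat B)\le s(1+2\delta)^2t_n^2$. Since $\mathcal L\le1$ always, $t_n^2\le2\log p/n$, and $\delta$ is arbitrary, (3.3) follows.

*Proof of Theorem 3.4*(i). By symmetry, the law of $(W,Z_j)$ constructed in section 5.1 is the same for all $j\in A$. Theorem 3.1 therefore gives $r_j^2\ge R_0^2/s$, and so $c_j\le e^{-\mathcal C}$. Writing $x=n^{-1}\log p$, we have

$$\Delta_j^2/t_n^2\ge\{1-e^{-x/(1-\delta)}\}/(1-e^{-x}).$$

For $x$ in a bounded subset of $(0,\infty)$, the right side exceeds a constant greater than 1. Theorem 3.2 now applies with $\mathcal J_2=A$.

*A change of measure.* Suppose $\Lambda=dP/dP^*$ is the likelihood ratio of $n$ bivariate normal pairs with correlation $\rho$, against independent pairs with the same marginals. Under $P$, $\log\Lambda$ has mean $-\frac n2\log(1-\rho^2)$. Its variance is $n\rho^2$, which is at most twice the mean. If the mean is at most $a\log p$, where $a<a'<1$ are fixed, then Chebyshev's inequality gives, uniformly in events $\mathcal E$,

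$$P(\mathcal E)\le P(\Lambda>p^{a'})+p^{a'}P^*(\mathcal E)\le o(1)+p^{a'}P^*(\mathcal E). \tag{5.8}$$

*Proof of* (3.4). Fix $\delta\in(0,1)$ and put $b^2=2(1-\delta)\log p/n$, so that $sb^2\to0$. Choose $J_1,\ldots,J_s$ independently and uniformly from $s$ disjoint blocks of $\lfloor p/s\rfloor$ indices. Take the Gaussian linear model $Y=b\sum_lX_{J_l}+\epsilon$ with $\operatorname{var}\epsilon=1-sb^2$. Then $W=Y$ and $\mathcal L(B)=b^2|A\setminus B|$.

Fix $l$ and condition on the other indices. Let $P_j$ be the law of the data when $J_l=j$. Let $P^*$ be the law under which $Y-b\sum_{m\ne l}X_{J_m}$ has the same marginal distribution but is independent of $X$. This law does not depend on $j$. The ratio $dP_j/dP^*$ has the form above, with $\rho^2=b^2/\{1-(s-1)b^2\}\sim b^2$, so (5.8) applies with $a=1-\delta/2$.

Since $\sum_jP^*(j\in\widetilde B)\le d$, averaging over $j$ gives

$$P(J_l\in\widetilde B)\le o(1)+p^{a'}d/\lfloor p/s\rfloor=o(1),$$

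uniformly in $l$ and $\widetilde B$. Here we used $s\le d\le n=p^{o(1)}$. The average risk is therefore at least $\{1-o(1)\}sb^2$, and we let $\delta\downarrow0$.

*Proof of Theorem 3.4*(ii). Let feature 1 be active, and let $\mathcal E$ be the event that fewer than $d$ inactive features precede it. This event involves only feature 1, the responses, the inactive features and the tie breaking. Let $P^*$ be the law of these variables when feature 1 is replaced by an independent normal sample. By exchangeability, $P^*(\mathcal E)\le d/(p-s+1)$. Here $\rho^2=R_0^2/s$, so $\log\Lambda$ has mean $n\mathcal C\le\log p/(1+\delta)$. Now (5.8) gives $P(\mathcal E)\to0$. ∎

### 5.4 Proof of Theorem 3.5

Put $\ell=(\log p/n)^{1/2}$, and rescale so that $|\Psi|\le1$. For (i) take

$$X_j=N_j+n\nu_j,\qquad Y=n^{-1}\sum_{j\le s}X_j+\epsilon .$$

Here the $N_j$, the $\nu_j$ and $\epsilon$ are independent, $N_j$ and $\epsilon$ are standard normal, and $\nu_j=\pm1$ with probability $\alpha/2$ each and is otherwise 0. We take $\alpha=\alpha_0\min(s^{-1},\ell)$, with $\alpha_0\le\frac12$ to be chosen.

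With probability at least $\frac12$, all of $\nu_1,\ldots,\nu_s$ vanish. Hence $\operatorname{var}\Psi(X_j)$ and $\operatorname{var}\Psi(Y)$ are bounded away from zero, uniformly in $\alpha_0$. They are also bounded away from zero in model (ii), where $Y$ is standard Cauchy.

Let $\Gamma_j$ be Kendall's or Spearman's coefficient, or $\widehat\omega_j$ multiplied by the sample standard deviation of the $\Psi(Y_i)$. This common factor is positive with probability tending to 1, and then does not affect the ranking.

*Active features.* In either model write $Y=\xi_1+V$, where $\xi_1$ is the contribution of feature 1. The density $q$ of $V$ satisfies $\int|q'|\le2$. So the total variation distance between the law of $(X_1,Y)$ and that of the independent pair $(X_1,V)$ is at most $\gamma=E\min(1,|\xi_1|)$. The population version of $\Gamma_1$ is thus $O(\gamma)$.

Kendall's coefficient is a bounded $U$-statistic, and Spearman's differs from one by $O(n^{-1})$ (Hoeffding, 1948). In all three cases Chebyshev's inequality therefore gives

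$$|\Gamma_1|\le C\gamma+O_p(n^{-1/2})=C\gamma+o_p(\ell). \tag{5.9}$$

In model (i), $\gamma\le\alpha_0\ell+n^{-1}$. In model (ii), $\gamma=O(s^{-1}\log s)=o(\ell)$.

*Inactive features.* Uniformly in $j>s$,

$$|\Gamma_j|\ge\Big|n^{-1}\sum_iv_i\,\chi(X_{ij})\Big|-o_p(\ell). \tag{5.10}$$

Here $\chi(X_j)$ is bounded and centred, with variance bounded away from zero. The $v_i$ are bounded functions of $Y_1,\ldots,Y_n$ whose mean square is bounded away from zero with probability tending to 1.

For (2.1), take $\chi=\Psi-E\Psi(X_j)$ and let $v_i$ be $\Psi(Y_i)$ minus its sample mean. Then (5.10) holds because the sample variance of the $\Psi(X_{ij})$ is at most 1.

For the rank coefficients, take $\chi=F_{X_j}-\frac12$ and $v_i=F_Y(Y_i)-\frac12$. The linear term of Hoeffding's decomposition is 8 (Kendall) or 12 (Spearman) times the average in (5.10). Apart from $O(n^{-1})$, the remaining terms are bounded, completely degenerate $U$-statistics of order $m=2$ or 3. Each exceeds $x$ in absolute value with probability at most $C\exp(-cnx^{2/m})$ (Arcones and Giné, 1993, Proposition 2.3). Since $\log p=o(n\ell)$, a union bound shows that they are uniformly $o_p(\ell)$.

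We now use Kolmogorov's converse exponential inequality (Ledoux and Talagrand, 1991, Lemma 8.1). A sum of independent centred variables bounded by $K$, with total variance $\tau^2$, exceeds $x\tau$ with probability at least $e^{-x^2}$, provided that $x$ is large enough and $xK/\tau$ is small enough. Take $x^2=\frac12\log p$ and condition on the responses. Outside an event of probability $o(1)$, the averages in (5.10) then exceed $2c'\ell$ independently, each with probability at least $p^{-1/2}$, where $c'>0$ does not depend on $\alpha_0$.

Since $(p-s)p^{-1/2}/d\to\infty$, with probability tending to 1 more than $d$ inactive features have $|\Gamma_j|>c'\ell$. Choose $\alpha_0$ so that $C\alpha_0<c'$ in (5.9). Then $P(1\in\widetilde B)\to0$ in both models. By symmetry $E|\widetilde B\cap A|=o(s)$, which proves (ii).

*The loss in model* (i). Bessel's inequality gives

$$\mathcal L(B)\ge|A\setminus B|\operatorname{cov}(W,\xi_1)^2/\operatorname{var}\xi_1,$$

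where $\xi_1=\nu_1+N_1/n$ has variance at most $2\alpha$ for large $n$. Put $V^*=Y-\nu_1$. The variable $W=h(Y)$ increases with $N_1$, and $\Phi^{-1}$ has derivative greater than 1. Hence

$$\operatorname{cov}(W,\xi_1)\ge\operatorname{cov}(W,\nu_1)=\tfrac12\alpha\,E\{h(V^*+1)-h(V^*-1)\}\ge\tfrac12\alpha\,P(|Y'-V^*|\le1).$$

With probability at least $\frac14$ all the $\nu$s in $Y'$ and $V^*$ vanish, and $Y'-V^*$ is then centred normal with variance at most 4. So the last probability is bounded away from zero, and $\mathcal L(B)\ge c\alpha|A\setminus B|$. Therefore $E\mathcal L(\widetilde B)\ge\{c-o(1)\}s\alpha$, which proves (i). ∎

### 5.5 Proofs of Proposition 4.1 and Corollary 4.2

Write $\xi=\xi_j$, $V=S-\xi$ and $m(x)=Eh(V+x)$. Since $Z_j$ is independent of $\xi$,

$$r_j^2=E(W-c_jZ_j)^2\ge\operatorname{var}m(\xi).$$

Let $y<x$ be points where $m$ is finite, and put $a=(x-y)/2$. As $(\Phi^{-1})'>1$ and $S'=\xi'+V'$ is continuous,

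$$m(x)-m(y)\ge P(y\le\xi'+V'-V\le x)\ge\tfrac12\,P(y\le\xi'\le x)\,P(|V'-V|\le a).$$

The last step holds because $V'-V$ is symmetric, and $[y-\xi',x-\xi']$ contains $[0,a]$ or $[-a,0]$ when $y\le\xi'\le x$.

Conditioning on $\xi$ and $S'$ in the definition of $\sigma$ shows that some interval of length $2\sigma$ contains $V$ with probability at least $\frac12$. Divide it into $K=\lceil2\sigma/a\rceil$ intervals of length at most $a$. The Cauchy–Schwarz inequality gives

$$P(|V'-V|\le a)\ge1/(4K)\ge\tfrac1{20}\min\{1,(x-y)/\sigma\}.$$

Let $q$ be the quantile function of $\xi$. For $0<v<u<1$ take $x=q\{(3+u)/4\}$ and $y=q(v/4)$. Then $P(y\le\xi'\le x)\ge\frac12$ and $x-y\ge q(u)-q(v)$. So for almost all such $(u,v)$,

$$m(x)-m(y)\ge\tfrac1{80}\min[1,\{q(u)-q(v)\}/\sigma].$$

We have $\operatorname{var}m(\xi)=\iint_{v<u}[m\{q(u)\}-m\{q(v)\}]^2\,du\,dv$. Restrict this integral to the image of the map $(u,v)\mapsto((3+u)/4,\,v/4)$, whose Jacobian is $1/16$. This proves Proposition 4.1 with $c_0=80^{-2}/32$.

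For the corollary put $D_k=\beta_k(X_k-X_k')$, $\beta_*=\min_A|\beta_j|$ and $\lambda=(\beta_0^2+\sum_A\beta_j^2)/\beta_*^2$. The $D_k$ are independent and symmetric. Truncating them at $\sigma$ and using Chebyshev's inequality, we obtain

$$\tfrac12=P(|S-S'|>\sigma)\le\sum_{k\in A\cup\{0\}}E\min(1,D_k^2/\sigma^2)\le2\lambda\,E\min\{1,\beta_*^2(X_0-X_0')^2/\sigma^2\}.$$

The last inequality uses $\min(1,bx)\le\max(1,b)\min(1,x)$. Proposition 4.1 now gives $\Delta_j^2\ge r_j^2\ge c_0/(4\lambda)$ for every $j\in A$. With $C=72/c_0$ this is at least $9t_n^2$. Also $|A|\le\lambda\le n$, so Theorem 3.2 applies with $\delta=1$ and $\mathcal J_2=A$. ∎
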